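# Microscopic Spectrum of the Lattice QCD Dirac Operator in Three Dimensions: Odd Flavour Numbers and Induced Chern–Simons Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

The partially quenched partition functions and microscopic spectral correlators of three-dimensional lattice QCD are obtained rigorously in cases where the fermion determinant is not positive. The gauge group is $U(N)$ with $N\to\infty$, the lattice is a fixed torus with odd sides, the quarks are naive, and the 't Hooft coupling is strong but may be finite. The number $N_f$ of light flavours may be odd, their masses need not be paired, and a Chern–Simons term may be induced by fields of mass $N^{-\theta}$, $0<\theta<1$. The limit is that of the Grassmannian $U(N_f)/U(\frac{N_f}2+k)\times U(\frac{N_f}2-k)$, where $k$ is the allowed value nearest to $\theta$ times the induced level, provided this value is unique and $|k|\le N_f/2$. For odd $N_f$ in a parity symmetric theory it is the sum of the sectors $k=\pm\frac12$. The asymptotics hold with vanishing relative error, although the average phase can be smaller than any prescribed power of $1/N$. The correlators at distinct points are given by determinant formulas which contain those of Szabo as the case $k=0$.

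## 1. Introduction and Summary

Three-dimensional QCD with $N_f$ massless two-component quarks has the flavour symmetry $U(N_f)$. When this symmetry breaks spontaneously, the smallest Dirac eigenvalues are expected to follow random matrix theory [1, 2]. Szabo [3] derived this from the partially quenched effective Lagrangian, for even $N_f$ and masses in pairs of opposite sign. His main result, eq. (6.6) of [3], expresses every microscopic correlator as a ratio of two determinants. The symmetry breaking pattern and the reduction to the zero mode are justified there by physical arguments and by a matrix model.

The restrictions in [3] make the fermion determinant positive, and they exclude the parity anomaly. Odd $N_f$ has been studied in matrix models and sigma models [1, 4–6]. With a Chern–Simons term, Komargodski and Seiberg [7] proposed the pattern
$$U(N_f)\to U(n_+)\times U(n_-),\qquad n_\pm=\tfrac12N_f\pm k .\tag{1.1}$$
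Kanazawa, Kieburg and Verbaarschot [8] constructed a matrix model realizing (1.1) for even $N_f$. This paper derives the corresponding finite volume partition functions and correlators from a lattice gauge theory, without assuming a condensate or an effective Lagrangian.

Let $\Lambda=\prod_{\mu=1}^3\mathbb Z/L_\mu\mathbb Z$ have $V$ sites, with every $L_\mu\ge3$ odd. Odd sides give naive fermions the symmetries of the continuum theory [9]. Each oriented link $e$ carries $U_e\in U(N)$, with $U_{\bar e}=U_e^\dagger$ on the reversed link. We write $\mathbb E$ for expectation in the probability measure proportional to
$$\exp\Big(\beta N\sum_p{\rm Tr}\,U_p\Big)\prod dU_e ,$$
where $\beta$ is real and $p$ runs over oriented plaquettes. For $e=(x,x\pm\hat\mu)$ put $\Gamma_e=\pm i\sigma_\mu$. The Hermitian Dirac operator is
$$H=\sum_eT_e,\qquad T_{(x,y)}=|x\rangle\langle y|\otimes\Gamma_e\otimes U_e .$$
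Put $G(z)=(H-z)^{-1}$. Eigenvalues are unfolded by
$$\mathcal N=\nu N,\qquad \nu=\lim_{\eta\downarrow0}\lim_{N\to\infty}N^{-1}\,\mathbb E\,{\rm Im\,Tr}\,G(i\eta).$$

Take $N_f+N_v$ light quarks, labelled by $\epsilon_j=1$, and $N_v$ light ghosts, labelled by $\epsilon_j=-1$. Their parameters $\zeta_j$ are complex, and non-real for ghosts; a real mass $m_j$ corresponds to $\zeta_j=i\mathcal Nm_j$. Fix integers $h,h'$ and $0<\theta<1$, put $m=N^{-\theta}$, and define
$$Z_N(\zeta)=\mathbb E\Big[\det(H+im)^h\det(H-im)^{h'}\prod_j\det(H-\zeta_j/\mathcal N)^{\epsilon_j}\Big].\tag{1.2}$$
The fields of mass $\pm m$ are heavy on the scale of the level spacing. They represent an induced Chern–Simons term [10] of level $\kappa=(h-h')/2$. For $h'=-h$ their contribution is a pure phase.

For a vector $\tau$ of signs let
$$X_\tau(\zeta)=e^{-i\sum_j\epsilon_j\tau_j\zeta_j}\prod_{\tau_j=1,\ \tau_l=-1}(\zeta_j-\zeta_l)^{-\epsilon_j\epsilon_l}.\tag{1.3}$$
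Let $\mathcal Z_k=\sum X_\tau$, summed over the $\tau$ with $\sum_j\epsilon_j\tau_j=2k$ and $\tau_j={\rm sgn\,Im}\,\zeta_j$ for every ghost. This function is symmetric in the quark variables, so its simple poles in them cancel. For $N_v=0$ it is, up to a constant, the Itzykson–Zuber integral over the Goldstone manifold of (1.1).

**Theorem 1.** *For each $\Lambda$ there is $\beta_0>0$ such that, for $|\beta|<\beta_0$, the limit $\nu$ exists and is positive, and the following holds. Assume one of:*

*(A) $\theta\kappa$ has a unique nearest point $k$ in $\mathbb Z+N_f/2$, and $|k|\le N_f/2$. Put $\mathcal Z=\mathcal Z_k$.*

*(B) $N_f$ is odd and $h=h'$. Put $\mathcal Z=\mathcal Z_{1/2}+\mathcal Z_{-1/2}$.*

*Then there are constants $c_N$, non-zero for large $N$ and independent of $N_v$, such that*
$$Z_N(\zeta)/c_N\longrightarrow\mathcal Z(\zeta)$$
*locally uniformly as $N\to\infty$. If (A) holds with $N_f$ even and $h'=-h$, the ratio of $|c_N|$ to its value for $h=h'=0$ lies between two positive multiples of*
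$$N^{-(1-\theta)k^2-\theta(k-\kappa)^2}.\tag{1.4}$$

In particular, the pattern (1.1) is obtained with $k=\kappa$ when $\kappa\in\mathbb Z+N_f/2$, $|\kappa|\le N_f/2$ and $(1-\theta)|\kappa|<\frac12$. For paired masses, (1.4) is the order of the average phase. Its exponent can be arbitrarily large.

Let $\mathcal W$ be the integrand of (1.2) for $N_v=0$. A function $f$ is called Gevrey if $|f^{(r)}|\le C^{r+1}(r!)^2$ for all $r$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\zeta\in\mathbb C^{N_f}$ satisfy $\mathcal Z(\zeta)\ne0$. Let $f_1,\dots,f_p$ be Gevrey functions with disjoint compact supports. Then*
$$\frac{\mathbb E\big[\mathcal W\prod_l{\rm Tr}f_l(\mathcal NH)\big]}{\mathbb E\,\mathcal W}\longrightarrow\int\rho(u)\prod_lf_l(u_l)\,du .$$
*Here $\rho=R_k/\mathcal Z$ in case (A), $\rho=(R_{1/2}+R_{-1/2})/\mathcal Z$ in case (B), and*
$$R_k=\Big(\frac{i(-1)^{n_+}}{2\pi}\Big)^p\prod_{l,j}(u_l-\zeta_j)\prod_{l\ne l'}(u_l-u_{l'})\;\mathcal Z_k(\zeta,u,u),\tag{1.5}$$
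*where all $N_f+2p$ arguments of $\mathcal Z_k$ are quarks. For $k\ge0$, split $\zeta$ into lists $x,y$ of lengths $n_+,n_-$. Then*
$$\frac{R_k}{\mathcal Z_k(\zeta)}=\frac1{\pi^p}\frac{\mathcal D(x,u;\,y,u)}{\mathcal D(x;\,y)},\qquad \mathcal D(x;y)=\det\Big[x_a^{2k-1}e^{-ix_a},\dots,e^{-ix_a}\,\Big|\,\frac{\sin(x_a-y_b)}{x_a-y_b}\Big].\tag{1.6}$$
*The rows are indexed by $a$, the first block has $2k$ columns, and coinciding parameters are treated by continuity. Finally, $R_{-k}(u;\zeta)=R_k(-u;-\zeta)$.*

For $k=0$, $x_a=i\omega_a$ and $y_a=-i\omega_a$, formula (1.6) is eq. (6.6) of [3].

Sums of the type (1.3) are known from exactly solvable ensembles [11–13]. The competition between their terms resembles that between Fisher–Hartwig representations [14]. The new assertion is that they govern a gauge theory with a complex weight.

The closest rigorous work known to us is that of Bourgade and Huang [15] and of Guionnet, Huang and Wang [16]. The former characterize the sine process by loop equations, using the differential system (4.5) below. The latter derive these equations for polynomials of Wigner matrices from a two-resolvent estimate of the kind introduced in [17]. We use both ideas. Those results concern probability measures, and an error $o(1)$, or a fixed power of $1/N$, does not survive division by (1.4). Our main step is to prove the differential system with an error *relative to the oscillating average itself*, up to a remainder smaller than any power of $1/N$.

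No continuum or infinite volume limit is claimed, and $\beta_0$ depends on $\Lambda$. Parameters outside (A) and (B) are not treated.

Section 2 solves the planar loop equations, and section 3 proves estimates in the quenched theory. Section 4 derives the effective field theory for the complex weight. Sections 5 and 6 prove Theorems 1 and 2. Three algebraic identities are collected in the appendix. Constants $C,c>0$ never depend on $N$, and $\asymp$ denotes equality up to such constants.

## 2. Loop Equations in the Planar Limit

### 2.1 Integration by Parts

Paths are taken without backtracking, and a site is a path of length zero. Let $T_\gamma$ be the product of the $T_e$ along $\gamma$, and $T_x$ the projection onto the site $x$. For an operator $X$ and a path $\gamma$ starting at $x$, let $[X](\gamma)$ be the normalized colour trace of $(T_\gamma X)_{xx}$. It is a $2\times2$ spin matrix.

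Put $W=[1]$ and $g(z)=[G(z)]$. Let $\mathbf 1$ be the identity matrix on sites and zero on other paths. We use the norms
$$\|f\|_R=\sup_\gamma R^{-|\gamma|}|f(\gamma)|,\qquad\|f\|=\|f\|_4 .$$

For $\gamma=e\gamma'$ starting at $x$, define
$$q(f,f')(\gamma)=\Gamma_ef(\gamma')\Gamma_e^\dagger f'(x)-f(\gamma)f'(e),$$
$$(f*f')(\gamma)=\sum\pm f(\gamma_1)f'(\gamma_2),\qquad \mathcal Pf(\gamma)=\sum_p\big(f(\bar p\gamma)-f(p\gamma)\big).$$
The first sum is over the cuts $\gamma=\gamma_1\gamma_2$ in which $\gamma_1$ is a non-trivial loop that is followed by $e$ (sign $+$) or ends with $\bar e$ (sign $-$). The second is over the four plaquettes starting with $e$. All three expressions are set to zero on sites.

Let $\partial_{ab}U_e=E_{ab}U_e$, with $E_{ab}$ a colour matrix unit, so that $\partial_{ab}H=E_{ab}T_e-T_{\bar e}E_{ab}$. Introduce the vector fields
$$Y_\gamma[X]=N^{-2}\sum_{a,b}(T_\gamma X)_{xx,ab}\,\partial_{ab}.$$
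Their length is at most $CN^{-2}\|X\|_{HS}$. We take divergences with respect to the Wilson measure. The spin factor around a plaquette is $-1$, and the Leibniz rule gives
$${\rm div}\,Y_\gamma[X]=\big([X]+W*[X]+\beta\mathcal P[X]\big)(\gamma)+N^{-2}\sum_{a,b}(T_\gamma\partial_{ab}X)_{xx,ab},\tag{2.1}$$
$$-N^{-2}\sum_{a,b}\big(T_\gamma X(\partial_{ab}H)X'\big)_{xx,ab}=q([X],[X'])(\gamma).\tag{2.2}$$

The following variant of Stein's method will be applied to real and imaginary parts of spin entries.

**Lemma 1.** *Let $Y$ be a smooth real vector field and $P={\rm div}\,Y$. For integers $p\ge1$,*
$$\|P\|_{L^{2p}}^2\le(2p-1)\|YP\|_{L^p}.$$
*If $\Theta$ is Lipschitz, and $|YP|\le a$ and $|Y\Theta|\le b$ wherever $\Theta\le C_0+1$, then*
$$\mathbb P(\Theta\le C_0,\ |P|\ge u)\le2\exp\big(-\tfrac u2\min(u/a,1/b)\big).$$

*Proof.* The first bound follows from $\mathbb EP^{2p}=-(2p-1)\mathbb E[P^{2p-2}YP]$ and Hölder's inequality. For the second, flow along $Y$ for the time $t=\min(u/a,1/b)$, starting where $\Theta\le C_0$ and $P\ge u$. The trajectory stays in $\{\Theta\le C_0+1\}$, so $\int_0^tP\ge ut/2$ along it. The Jacobian $\exp\int_0^tP$ of the flow has mean one. Apply Markov's inequality, and repeat with $-Y$. ∎

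### 2.2 Wilson Loops

We first solve the Makeenko–Migdal equations at small $\beta$; compare [18, 19]. On cyclically reduced non-trivial loops put
$$\mathcal M(W)=W+W*W+\beta\mathcal PW={\rm div}\,Y[1],$$
and take its norm over these loops.

Let $X$ vanish on sites and open paths, and let $|X|$ be unchanged by cyclic reduction. In a cut of a cyclically reduced loop, both pieces have length at least three. Since $2\sum_{r\ge3}3^{-r}=1/9$, for small $\beta$ and $|W|,|W'|\le1$ we get
$$\|X\|_R\le2\|X+W*X+X*W'+\beta\mathcal PX\|_R,\qquad3\le R\le5.\tag{2.3}$$
In particular, $\|W-W'\|_3\le2\|\mathcal M(W)-\mathcal M(W')\|_3$.

We have $|Y_\gamma[1]|\le CN^{-3/2}$ and $|\nabla\mathcal M(W)(\gamma)|\le C|\gamma|^2N^{-1/2}$. Apply Lemma 1 with $\Theta=0$ and $u=t3^{|\gamma|}/N$, and sum over $\gamma$. This gives $\mathbb P(\|\mathcal M(W)\|_3>t/N)\le Ce^{-ct^2}$.

By (2.3), configurations with $\mathcal M(W)\to0$ converge to a deterministic solution $W_*$ of $\mathcal M(W_*)=0$. Comparison with $\mathbf 1$ gives $\|W_*-\mathbf 1\|_3\le C|\beta|$. With $\delta W=W-W_*$,
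$$\mathbb P(\|\delta W\|_3>t/N)\le Ce^{-ct^2}.\tag{2.4}$$
We also note that $\|(W-W')*f\|_R\le C\|W-W'\|_3\|f\|_R$ for $R\ge4$.

### 2.3 The Quark Propagator

Let $B$ denote restriction to sites. Put $Af(x)=\sum_{e\text{ from }x}f(e)$ on sites, and $Af=f+W_**f+\beta\mathcal Pf$ on other paths. Define
$$\mathcal F_z(f)=(A-zB)f-\mathbf 1+q(f,f).$$
By (2.1), (2.2) and $(H-z)G=1$,
$$\mathcal F_z(g)={\rm div}\,Y[G]-\delta W*g,\tag{2.5}$$
where the right side vanishes on sites.

**Lemma 2.** *For small $\beta$ there are solutions $\phi_s(\eta)$ of $\mathcal F_{is\eta}=0$, for $s=\pm1$ and $\eta\ge0$, which are Lipschitz in $\eta$ in the norm $\|\cdot\|$. The number $\nu={\rm Im}\sum_x{\rm tr}\,\phi_+(0)(x)$ is positive. Put $\ell(f)=\nu^{-1}\sum_x{\rm tr}f(x)$ and*
$$\mathcal L_{ss'}X=(A-is\eta B)X+q(\phi_s,X)+q(X,\phi_{s'}).$$
*Uniformly in $\eta\ge0$ and $4\le R\le5$,*
$$\|X\|_R\le C\|\mathcal L_{ss}X\|_R,\qquad\|X\|_R\le C\big(\|\mathcal L_{s,-s}X\|_R+|\ell(X)|\big).\tag{2.6}$$

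*Proof.* Let $\beta=0$, and let $r>0$ solve $5r^2+\eta r=1$. Substitution shows that
$$\phi_s(\gamma)=\frac{isr}{1+r^2}(-isr)^{|\gamma|}$$
is a solution. It has $\nu=\sqrt5V/3$.

Consider the equation $\mathcal L_{ss'}X=f$. On a link $e=(x,y)$ it gives
$$X(e)=-\frac{isr}{1-r^2}\big(X(x)+ss'\,\Gamma_eX(y)\Gamma_e^\dagger\big)+O(\|f\|_R).$$
On longer paths it expresses $X(e\gamma')$ through $X(x)$, $X(e)$, $f$ and $\Gamma_eX(\gamma')\Gamma_e^\dagger$. The last term has a coefficient of modulus $r<1$. Hence the values on sites determine $X$, with a bound in $\|\cdot\|_R$.

On sites there remains the operator $-is\big(\eta+\frac r{1-r^2}\Delta\big)$, where $\Delta$ has the quadratic form
$$\tfrac12\sum_{e=(x,y)}\|X(x)+ss'\,\Gamma_eX(y)\Gamma_e^\dagger\|_{HS}^2 .$$
Transport a zero mode of $\Delta$ around the three odd cycles. For $s=s'$ it anticommutes with each $\sigma_\mu$, hence with $\sigma_1\sigma_2\sigma_3=i$, and so it vanishes. For $s\ne s'$ it commutes with each $\sigma_\mu$, and so it is a constant scalar.

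This proves (2.6) at $\beta=0$, and shows that $\mathcal L_{ss}$ is bijective. The operator $A$ changes by $O(\beta)$ in norm, and $q$ is bounded. The contraction principle therefore gives solutions within $O(\beta)$ of those above, uniformly in $\eta$. They are Lipschitz by the implicit function theorem, and (2.6) persists. ∎

Write $\phi_\pm(0)=\chi_0\pm i\chi_1$. The quadratic polynomial $t\mapsto\mathcal F_0(\chi_0+t\chi_1)$ vanishes at $t=\pm i$. Therefore, at $\eta=0$,
$$\mathcal F_0(\chi_0+t\chi_1)=(t^2+1)q_0,\qquad\mathcal L_{s,-s}\chi_1=0,\qquad\mathcal L_{ss}\chi_1=2is\,q_0,\tag{2.7}$$
where $q_0=q(\chi_1,\chi_1)$. By (2.6), $q_0\ne0$.

## 3. Quenched Approximation

Fix a large constant $\eta_*$, which may depend on the number of flavours.

**Lemma 3.** *There is a random variable $\mathsf t\ge1$ with $\mathbb P(\mathsf t>t)\le CN^3e^{-ct^2}$ such that $\|\delta W\|_3\le\mathsf t/N$ and*
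$$\|g(\pm i\eta)-\phi_\pm(\eta)\|\le\frac{\mathsf t}{N\eta}\qquad\text{for }\mathsf t/N\le\eta\le\eta_* .$$

*Proof.* Take $C_0>1+\sup\|\phi_\pm\|$ and $\Theta=\|g\|$. Where $\Theta\le C_0+1$ we have $\|G\|_{HS}^2\le CN/\eta$. Hence
$$|Y_\gamma[G]|\le CN^{-3/2}\eta^{-1/2},\qquad|\nabla g(\gamma)|\le C(1+|\gamma|)N^{-1/2}\eta^{-3/2}.$$
Lemma 1 applies with $a=C|\gamma|^24^{|\gamma|}(N\eta)^{-2}$ and $b=C(N\eta)^{-2}$. Take $u=t4^{|\gamma|}/(N\eta)$ with $1\le t\le N\eta$. Sum over $\gamma$ and over a grid of values of $\eta$ with spacing $N^{-3}$.

By (2.4) and (2.5), outside an event of probability $CN^3e^{-ct^2}$, the bound $\|g\|\le C_0$ implies $\|\mathcal F(g)\|\le Ct/(N\eta)$ at every grid point. By (2.6) there is $c_0>0$ such that $\|g-\phi_\pm\|\le c_0$ implies $\|g-\phi_\pm\|\le C\|\mathcal F(g)\|$.

The condition $\|g-\phi_\pm\|\le c_0$ holds at $\eta_*$, because $\eta_*$ is large and $\beta$ is small. Between grid points $g$ and $\phi_\pm$ change by $O(1/N)$. The estimate thus propagates down to $\eta=C_1t/N$, for $C_1$ large. Take for $\mathsf t$ a large multiple of the least integer $t$ for which these conclusions hold. ∎

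This identifies $\nu$ with the limit in section 1. The measure is invariant under $U_e\to-U_e$, which sends $H$ to $-H$. Hence
$$\ell(\phi_\pm(\eta))=\pm iI'(\eta)$$
for a real function $I$ with $I'(\eta)=1+O(\eta)$. In particular $\ell(\chi_0)=0$ and $\ell(\chi_1)=1$. Also $\sup_\gamma|\chi_1(\gamma)|<\infty$, because $|[{\rm Im}\,G](\gamma)|\le CN^{-1}{\rm Tr\,Im}\,G$.

To fix the constant in $I$, expand $\log\det(H-z)$ in powers of $1/z$ for $|z|\ge\eta_*$, and replace $W$ by $W_*$. The error is
$$O(N\|\delta W\|_3/\eta_*).\tag{3.1}$$
Let $\mathcal NI(\eta_*)$ be the real part of the resulting series at $z=i\eta_*$.

The function $\eta\,{\rm Im\,Tr}\,G(i\eta)$ is increasing in $\eta$. By Lemma 3, the interval $[-\eta,\eta]$ therefore contains at most $C(\mathsf t+N\eta)$ eigenvalues. With $\hat G=|G(i/N)|$,
$${\rm Tr}\,\hat G\le CN(\mathsf t+\log N),\qquad\|G(i\eta)\|_{HS}^2\le C(\mathsf t+N\eta)\eta^{-2}.\tag{3.2}$$
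For $|{\rm Re}\,z|\le C/N$ we have $|G(z)|\le C\omega(z)\hat G$, where $\omega(z)=1+(N|{\rm Im}\,z|)^{-1}$.

**Lemma 4.** *For each real $p$, if $|{\rm Re}\,z|\le C/N$ and $N^{-1}\log^{-3}N\le|{\rm Im}\,z|\le\eta_*$, then*
$$\mathbb E|\det(H-z)|^p\le N^{C_p}e^{p\mathcal NI(|{\rm Im}\,z|)}.$$

*Proof.* Put $L(\eta)=\log|\det(H-i\eta)|-\mathcal NI(\eta)$. By Lemma 3 and (3.2), $|\eta L'(\eta)|\le C\mathsf t$ for all $\eta\le\eta_*$.

First let $\eta\ge\eta_1=N^{-1}\log^2N$, and let $\mathbb E_p$ be the expectation tilted by $e^{pL(\eta)}$. Since $|L|\le C\mathsf t\log N$, we have $\mathbb Ee^{\pm2pL}\le e^{C\log^2N}$. By Cauchy–Schwarz, $\mathsf t\le C\log N$ outside an event of tilted probability $e^{-\log^2N}$. Off that event, (2.5) gives
$$\mathcal L_{++}(g-\phi_+)={\rm div}\,Y[G]+O\Big(\frac{\log N}N+\frac{\log^2N}{(N\eta)^2}\Big).$$
Moreover $\mathbb E_p\,{\rm div}\,Y[G]=-p\,\mathbb E_p\big(Y[G]L\big)=O(1/(N\eta))$, since $|\nabla L|\le C\|G\|_{HS}$. By (2.6),
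$$\frac d{d\eta}\log\mathbb Ee^{pL}=p\,\mathcal N\,{\rm Im}\,\ell(\mathbb E_pg-\phi_+)=O(\eta^{-1}+\log N).$$
At $\eta_*$ the logarithm is bounded, by (2.4) and (3.1). Integration proves the lemma for $z=i\eta$ with $\eta\ge\eta_1$.

To reach a general $z$ in the upper half-plane, descend to height $\max({\rm Im}\,z,1/N)$, move horizontally, and then descend to $z$. By the bound on $L'$ and the eigenvalue count, the centred logarithm changes by $O(\mathsf t\log\log N+\log N)$. All exponential moments of this quantity are polynomial in $N$. Conjugation covers the lower half-plane. ∎

Write $X\prec a$ if $\|X\|_{L^p}\le C_{p,\delta}N^\delta a$ for all $p$ and $\delta>0$. Thus $\mathsf t\prec1$. Put $f^\circ=f-\ell(f)\chi_1$. Each spin entry of $[X]^\circ(\gamma)$ equals $\mathcal N^{-1}{\rm Tr}(OX)$. Here $O$ is $\nu T_\gamma$ times a spin matrix unit, minus a scalar, and $\|O\|_{op}\le C$.

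**Lemma 5.** *There is $c>0$ such that, for $|{\rm Re}\,z|\le C/N$ and $|z|\le CN^{-\theta}$,*
$$N^{-1}\|\hat G^{1/2}O\hat G^{1/2}\|_{HS}\prec4^{|\gamma|}N^{-c},\qquad(g(z)^\circ-\chi_0)(\gamma)\prec4^{|\gamma|}N^{-c}\omega(z).$$

*Proof.* We first allow implicit constants $C^{1+|\gamma|}$. Take $\eta=N^{-3/5}$, $n=N\eta$, $G=G(is\eta)$ and $G'=G(is'\eta)$. Put
$$\Psi=N\eta^2[GO^\dagger G'],\qquad\lambda=\eta^2\|GO^\dagger G'\|_{HS}.$$
Since $\lambda^2=\eta^2{\rm Tr}(O\,{\rm Im}\,G\,O^\dagger\,{\rm Im}\,G)$, we have $\lambda^2\le C\max_{s,s'}\|\Psi^\circ\|$.

Suppose that $\|\Psi\|\prec\Xi$ for all signs, with $1\le\Xi\le n$. This holds for $\Xi=n$ by (3.2). Let $Y=N\eta^2Y[GO^\dagger G']$. By (2.1) and (2.2), on non-trivial paths,
$${\rm div}\,Y=A\Psi+\delta W*\Psi+q([G],\Psi)+q(\Psi,[G'])+\text{(terms from }\partial O^\dagger).$$
The last terms are $N\eta^2$ times products of two one-resolvent traces, so they are $\prec N\eta^2$. On sites, $(A-is\eta)\Psi=N\eta^2[O^\dagger G']\prec N\eta^2$.

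Up to polynomial factors in the path length,
$$|Y|\le C\lambda/N,\qquad|\nabla\Psi|\prec\Xi^{1/2}/\eta+n^{1/2},\qquad|\nabla g|\prec n^{-1/2}/\eta .$$
The terms from $\partial O^\dagger$ have gradient $\prec n^{1/2}\le1/\eta$. On a path $\gamma'$ we thus get
$$|Y|\,|\nabla{\rm div}\,Y|\prec|\gamma'|^C4^{|\gamma'|}\,\Xi/n .$$
The first part of Lemma 1, with high moments summed over $\gamma'$, gives $\|{\rm div}\,Y\|\prec(\Xi/n)^{1/2}$.

Replacing $[G],[G']$ by $\phi_s(0),\phi_{s'}(0)$ and dropping $\delta W*\Psi$ and $\eta B\Psi$ costs $\prec\Xi/n$. Also $N\eta^2=n^{-1/2}$. With $\mathcal L_{ss'}$ taken at $\eta=0$, it follows that
$$\|\mathcal L_{ss'}\Psi\|\prec(\Xi/n)^{1/2}.$$
For $s\ne s'$, the resolvent identity and Lemma 3 give
$$|\ell(\Psi)|=n\,\mathcal N^{-1}|{\rm Tr}(O\,{\rm Im}\,G)|\prec n(\eta+1/n)\le2 .$$
By (2.6) we may therefore take $\Xi=1$. A second application, using (2.7), gives $\|\Psi^\circ\|\prec n^{-1/2}$. Hence $\lambda\prec N^{-1/10}$.

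Let $\Pi$ be the spectral projection of $H$ onto $[-\eta,\eta]$. Then $\|\Pi O\Pi\|_{HS}\le2\lambda$. By (3.2), $\|\hat G\|_{HS}\prec N$ and $\|\hat G(1-\Pi)\|_{HS}\prec Nn^{-1/2}$. Hölder's inequality gives
$$N^{-1}\|\hat G^{1/2}O\hat G^{1/2}\|_{HS}\prec C^{1+|\gamma|}N^{-1/10}.$$
The same quantity is $\prec1$ uniformly in $\gamma$. Interpolating the two bounds proves the first claim, with an exponent $c_1>0$.

Put $\eta_2=N^{c_1/2-1}$. If $|{\rm Im}\,z|\ge\eta_2$, then Lemma 3 and the resolvent identity give $\|g(z)^\circ-\chi_0\|\prec|z|+1/(N\eta_2)$. Otherwise, the first claim gives
$$\mathcal N^{-1}{\rm Tr}\,O\big(G(z)-G(i\eta_2)\big)\prec N\eta_2\,4^{|\gamma|}N^{-c_1}\omega(z).$$
This proves the second claim. ∎

## 4. Low Energy Effective Field Theory

### 4.1 Supersymmetric Representation

In this section and the next, each heavy field counts as a flavour with its own variable $\zeta_j$. Put $z_j=\zeta_j/\mathcal N$ and
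$$Z=\mathbb E\prod_j\det(H-z_j)^{\epsilon_j},\qquad\mathcal E=\exp\Big(\mathcal N\sum_j\epsilon_jI(|{\rm Im}\,z_j|)\Big).$$

Introduce anticommuting fields $\psi_j,\bar\psi_j$ for quarks. For ghosts use commuting fields with $\bar\psi_j=i\,{\rm sgn}({\rm Im}\,z_j)\psi_j^\dagger$. Let $\langle F\rangle$ be the integral of $F$ against $\exp(-\sum_j\bar\psi_j(H-z_j)\psi_j)$ and the Wilson measure, normalized by $\langle1\rangle=Z$. The contraction of $\psi_j\bar\psi_l$ is $\delta_{jl}G(z_j)$.

The meson fields and their zero modes are
$$M_{jl}=[\psi_j\bar\psi_l],\qquad Q_{jl}=\ell(M_{jl}).$$
Define
$$P_{jl}=(A-z_jB)M_{jl}-\delta_{jl}\mathbf 1+\sum_rq(M_{jr},M_{rl})+\delta W*M_{jl}.\tag{4.1}$$
For a product $F$ of entries of $M$ and $W$ we have
$$\langle P_{jl}(\gamma)F\rangle=N^{-1}\langle F'\rangle,\qquad\langle\mathcal M(W)(\gamma)F\rangle=N^{-1}\langle F''\rangle.\tag{4.2}$$
Here $F'$ and $F''$ are sums of terms with bounded coefficients. In each term either one factor of $F$ is replaced by one or two entries of $M$ or $W$, or $F$ is multiplied by an entry of $M$. The number of terms grows at most linearly with the path lengths. Their total length exceeds that on the left by at most a constant.

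To obtain (4.2) on sites, integrate by parts in $\bar\psi_j$. On other paths integrate by parts along $Y_\gamma[\psi_j\bar\psi_l]$. The derivative of the matter action gives the $q$ term by (2.2); no signs arise, because the action is even. The derivative of an entry of $M$ gives $N^{-1}$ times products of two entries of $M$. The derivative of an entry of $W$ gives $N^{-2}$ times entries of $M$. The second identity follows in the same way from $Y_\gamma[1]$.

A rotation of flavour $l$ into flavour $j\ne l$ changes only the mass term. This gives the Ward identity
$$(\zeta_j-\zeta_l)\langle Q_{jl}F\rangle=\langle D_{jl}F\rangle,\tag{4.3}$$
where the derivation $D_{jl}$ changes one flavour index at a time. Differentiation and Wick's theorem give
$$\partial_j\langle F\rangle=-\epsilon_j\langle Q_{jj}F\rangle,\qquad\langle Q_{jl}Q_{lj}\rangle=-\epsilon_l\frac{\langle Q_{jj}-Q_{ll}\rangle}{\zeta_j-\zeta_l}\quad(j\ne l).\tag{4.4}$$
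Consequently, with $\Omega=Q^2+1$,
$$\langle\Omega_{jj}\rangle=\mathcal H_jZ,\qquad\mathcal H_j=\partial_j^2+1+\sum_{l\ne j}\frac{\epsilon_j\epsilon_l\partial_j-\partial_l}{\zeta_j-\zeta_l}.\tag{4.5}$$

A family of averages indexed by a fixed number of paths is called $O(b)$ if it is bounded by $C_RbR^{\text{total length}}$ for every $R\in(4,5]$. Polynomial factors in the lengths do not affect this property. We may apply (2.3) and (2.6) in any one of the paths.

### 4.2 Mesoscopic Masses

For a set $S$ of flavours write $\partial^S=\prod_{j\in S}\partial_j$.

**Proposition 6.** *Let $\delta>0$, and let $\zeta_j=x_j+i\tau_j\mathcal N\eta_j$ with $x_j$ real and bounded and $N^{\delta-1}\le\eta_j\le CN^{-\theta}$. Then*
$$|Z|\asymp\mathcal E\prod_{\tau_j=1,\ \tau_l=-1}|z_j-z_l|^{-\epsilon_j\epsilon_l},\qquad\partial^SZ=\Big(\prod_{j\in S}(-i\epsilon_j\tau_j)+o(1)\Big)Z .$$

*Proof.* Replace each $\eta_j$ by $\max(\eta,\eta_j)$, and lower $\eta$ from $\eta_*$ to $\min_j\eta_j$. We keep the notation $\eta_j$ for the current values. Fix a large $D$, and put
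$$\varepsilon=(N\eta)^{-1},\qquad b=|Z|+N^{-D}\mathcal E,\qquad\phi_j=\phi_{\tau_j}(\eta_j),\qquad\delta M_{jl}=M_{jl}-\delta_{jl}\phi_j .$$

Let $\mu_d$ denote any average of a monomial of degree $d$ in the entries of $\delta M$ and $\delta W$. In its Wick expansion, a self-contraction of $\delta M$ is $\prec\varepsilon$ by Lemma 3 and (3.2). A cycle of length $r\ge2$ is bounded by $C\prod N^{-1}\|G\|_{HS}\prec\varepsilon^{r/2}$. Lemma 4 and Hölder's inequality give
$$\mu_d=O(N^C\varepsilon^{d/2}\mathcal E),\tag{4.6}$$
with the exponent $C$ independent of $d$.

Expanding (4.1),
$$P_{jl}=\mathcal L^{jl}\delta M_{jl}+\sum_rq(\delta M_{jr},\delta M_{rl})+\delta W*M_{jl}+O(N^{-1})BM_{jl},$$
where $\mathcal L^{jl}X=(A-i\tau_j\eta_jB)X+q(\phi_j,X)+q(X,\phi_l)$. Either $\eta_j=\eta_l$, or both are $o(1)$. Hence $\mathcal L^{jl}$ satisfies (2.6).

Let $F$ have degree $d-1$. First bound $\langle\delta W\,F\rangle$ by (2.3) and (4.2). Then bound $\langle\delta M_{jl}F\rangle$ by (2.6) and (4.2). When $\tau_j\ne\tau_l$, the additional term $\langle Q_{jl}F\rangle$ is given by (4.3). In this way each $\mu_d$ with $d\ge1$ is bounded by terms $\mu_{d+1}$ and $\varepsilon\mu_{d'}$ with $d-2\le d'\le d$.

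Iterate this bound. Each step raises the degree plus three times the power of $\varepsilon$. After sufficiently many steps, (4.6) makes every term of positive degree negligible. Terms that have reached degree zero carry at least $\lceil d/2\rceil$ factors of $\varepsilon$. Thus
$$\mu_d=O(\varepsilon^{\lceil d/2\rceil}b).\tag{4.7}$$

Put $\varepsilon'=\varepsilon^2+1/N$, and let $F$ have degree one. The same equations, together with (4.7), show successively that
$$\langle\delta W\,F\rangle,\qquad\langle\delta W\rangle,\qquad\mathcal L^{jl}\langle\delta M_{jl}F\rangle$$
are $O(\varepsilon'b)$. So $\langle\delta M_{jl}F\rangle=O(\varepsilon'b)$ if $\tau_j=\tau_l$.

If $\tau_j\ne\tau_l$, then $\mathcal L^{jl}\chi_1=O(\eta_j+\eta_l)$ by (2.7), and $\langle Q_{jl}F\rangle=O\big(b/(N(\eta_j+\eta_l))\big)$ by (4.3). Hence $\langle(\delta M_{jl}-\chi_1Q_{jl})F\rangle=O(\varepsilon'b)$.

The identity $\langle P_{jj}\rangle=0$ now reads
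$$\mathcal L^{jj}\langle\delta M_{jj}\rangle=-q_0\sum_{\tau_l\ne\tau_j}\langle Q_{jl}Q_{lj}\rangle+O(\varepsilon'b).$$
Use $\mathcal L^{jj}\chi_1=2i\tau_jq_0+O(\eta_j)$, apply $\ell$, and insert (4.4). The result is
$$\langle Q_{jj}\rangle=\Big(i\tau_jI'(\eta_j)+\sum_{\tau_l\ne\tau_j}\frac{\epsilon_l}{\zeta_j-\zeta_l}\Big)Z+O(\varepsilon'b).$$

Let $\tilde Z$ be $Z$ divided by $\mathcal E\prod_{\tau_j=1,\,\tau_l=-1}(z_j-z_l)^{-\epsilon_j\epsilon_l}$. By (4.4),
$$\Big|\frac{d\tilde Z}{d\eta}\Big|\le C\Big(1+\frac1{N\eta^2}\Big)\big(|\tilde Z|+N^{C-D}\big).$$
The first factor has a bounded integral.

By (2.4) and (3.1), we can choose $\eta_*$ so large that, at $\eta=\eta_*$, replacing $W$ by $W_*$ changes $Z$ by at most one half in relative terms. Hence $|\tilde Z|\asymp1$ there. Gronwall's inequality in both directions gives $|\tilde Z|\asymp1$ throughout. The assertion on derivatives follows from (4.4) and (4.7). ∎

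### 4.3 Local Scaling Limit

Let $v=(\partial^SZ)_S$, where $S$ runs over all sets of flavours.

**Proposition 7.** *Suppose that $|{\rm Re}\,\zeta_j|\le C$, $|\zeta_j|\le CN^{1-\theta}$ and $|\zeta_j-\zeta_l|\ge c$ for $j\ne l$. Suppose also that $|{\rm Im}\,\zeta_j|\ge\log^{-2}N$ for ghosts. Then, for every $D$ and every multi-index $\alpha$,*
$$\partial^\alpha\mathcal H_jZ=O\big(N^{-\theta}(|v|+N^{-D}\mathcal E)\big).$$

*Proof.* Write $M=\chi_0+\chi_1Q+M^\perp$, where $\chi_0$ multiplies the flavour identity. Then $\ell(M^\perp)=0$. Consider monomials in the entries of $Q$, $\Omega$, $M^\perp$ and $\delta W$, and call factors of the last three kinds *small*.

*An absolute bound.* A monomial with $d$ factors $M^\perp$ or $\delta W$ satisfies
$$\langle F\rangle=O(N^{C-cd}\mathcal E),\tag{4.8}$$
with $C$ and $c$ independent of $F$.

Indeed, in the Wick expansion a cycle of length at least two is bounded by a product of factors $C\omega(z_j)N^{-1}\|\hat G^{1/2}O\hat G^{1/2}\|_{HS}$, with $O=1$ for a factor $Q$. Lemma 5 and (3.2) bound these cycles and the self-contractions. Lemma 4 bounds the determinants. For a quark with $|{\rm Im}\,\zeta_j|<1$, we use that $|\det(H-z_j)|$ increases with $|{\rm Im}\,z_j|$.

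This proves (4.8) up to powers of $\omega(z_j)$. For ghosts these powers are logarithmic in $N$. For quarks, $\langle F\rangle$ is entire in $\zeta_j$, so $\log|\langle F\rangle|$ is at most its mean over unit circles. The mean of $\log\omega$ on such circles is bounded, and (4.8) follows.

*The improvement step.* Suppose that all monomials have average $O(b)$, where $b\ge N^{-D}\mathcal E$. We claim that every monomial containing a small factor has average $O(N^{-\theta}b)$. Call such averages negligible.

Let $P^0$ be (4.1) without the term $z_jBM_{jl}$. By (4.2), $\langle P^0F\rangle$ and $\langle\mathcal M(W)F\rangle$ are negligible for every monomial $F$. Extending $q$ by matrix multiplication in flavour, (2.7) gives
$$P^0=q_0\Omega+AM^\perp+q(\chi_0+\chi_1Q,M^\perp)+q(M^\perp,\chi_0+\chi_1Q)+q(M^\perp,M^\perp)+\delta W*M.\tag{4.9}$$
Choose a non-zero component of $q_0$. By (4.9), each factor $\Omega$ can be exchanged for terms containing $M^\perp$ or $\delta W$, with negligible error. By (4.8), the claim therefore holds for monomials with sufficiently many small factors.

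We descend in the number of small factors. Assume the claim for at least $d+1$ of them, where $d\ge1$, and let $F$ have $d-1$. The equation for $\mathcal M(W)$ and (2.3) show that $\langle\delta W\,F\rangle$ is negligible.

Put $\Pi_s=(1-isQ)/2$. Then
$$\Pi_++\Pi_-=1,\qquad\Pi_+\Pi_-=\Omega/4,\qquad\Pi_s(Q-is)=-is\,\Omega/2 .$$
Multiply (4.9) by $\Pi_s$ on the left and $\Pi_{s'}$ on the right. Modulo terms containing $\delta W$ or two small factors, and with $\mathcal L_{ss'}$ taken at $\eta=0$, we obtain
$$\Pi_sP^0\Pi_{-s}\equiv\mathcal L_{s,-s}\big(\Pi_sM^\perp\Pi_{-s}\big),\qquad\Pi_sP^0\Pi_s\equiv\mathcal L_{ss}\Big(\Pi_s\Big(M^\perp+\frac{\chi_1\Omega}{2is}\Big)\Pi_s\Big).$$
Multiply by $F$ and average. Since $\ell(M^\perp)=0$, (2.6) shows that both arguments of $\mathcal L$, multiplied by $F$, have negligible averages.

Applying $\ell$ to the second argument separates $\Pi_s\Omega\Pi_s$ from $\Pi_sM^\perp\Pi_s$. The remaining blocks $\Pi_s\Omega\Pi_{-s}=\Omega^2/4$ have two small factors. Summing over the blocks shows that $\langle M^\perp F\rangle$ and $\langle\Omega F\rangle$ are negligible. This proves the claim.

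*Closing the estimate.* By (4.4) and (4.5), the claim gives $\partial^\alpha\mathcal H_jZ=O(N^{-\theta}b)$. These equations express any derivative of $Z$ containing some $\partial_j^2$ through derivatives of lower order. So every derivative of $Z$ is $O(|v|+N^{-\theta}b)$.

By (4.3), an off-diagonal factor of a monomial in $Q$ can be removed at the cost of lowering the degree. Diagonal monomials give derivatives of $Z$. Hence *all* monomials have average $O(|v|+N^{-\theta}b)$.

Start from $b=N^C\mathcal E$, which is allowed by (4.8). Finitely many repetitions give $b=|v|+N^{-D}\mathcal E$. One more application of the claim completes the proof. ∎

## 5. Finite Volume Partition Functions

We now prove Theorem 1, by a several-variable version of Levinson's method of asymptotic integration.

The system $\mathcal H_jZ=0$ implies a first order system for $v$, with coefficients polynomial in the $(\zeta_j-\zeta_l)^{-1}$. By appendix A.1, the vectors $(\partial^SX_\tau)_S$ form a basis of its solutions. The matrix $(\partial^SX_\tau/X_\tau)_{S,\tau}$ and its inverse are bounded when the variables are separated.

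Define $y_\tau$ by $\partial^SZ=\sum_\tau y_\tau\,\partial^SX_\tau/X_\tau$. Then $Z=\sum_\tau y_\tau$ and $|y|\asymp|v|$. Proposition 7 becomes
$$\partial_j(y_\tau/X_\tau)=O\big(N^{-\theta}|y|+N^{-D}\mathcal E\big)/|X_\tau|.\tag{5.1}$$

**Matching to mesoscopic masses.** Fix a base point $\zeta^0$. Its light variables are fixed numbers, with the ghosts in the prescribed half-planes. Its heavy variables are $\mp i\mathcal Nm$ plus fixed real offsets. All real parts are chosen distinct.

Put $J=N^\delta$, with $\delta<\min(\theta,1-\theta)$ small. Let $\mathcal R$ be the set obtained by moving each quark vertically by at most $J$, and each ghost vertically away from the real axis by at most $J$. Since $I'=1+O(\eta)$, on $\mathcal R$ we have
$$\mathcal E(\zeta)\asymp\mathcal E(\zeta^0)\exp\sum_j\epsilon_j\big(|{\rm Im}\,\zeta_j|-|{\rm Im}\,\zeta_j^0|\big).$$

Call $\tau$ *admissible* if $\tau_j={\rm sgn\,Im}\,\zeta^0_j$ for all ghosts and all heavy fields. For such $\tau$ put
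$$a_\tau=\prod_{\tau_j=1,\ \tau_l=-1}|z_j^0-z_l^0|^{-\epsilon_j\epsilon_l},\qquad a=\max a_\tau .$$
For arbitrary $\tau$, let $\zeta^\tau$ be the corner of $\mathcal R$ at which each quark has moved by $i\tau_jJ$ and each ghost has moved outwards by $J$.

Proposition 6 applies at every corner. It gives $|y(\zeta^\tau)|\le CJ^Ca\,\mathcal E(\zeta^\tau)$. If $\tau$ is admissible, then $v$ at $\zeta^\tau$ equals $Z$ times the column $(\partial^SX_\tau/X_\tau)_S$, up to $o(|Z|)$. Thus $y_\tau(\zeta^\tau)=(1+o(1))Z(\zeta^\tau)$, and
$$\big|y_\tau(\zeta^\tau)X_\tau(\zeta^0)/X_\tau(\zeta^\tau)\big|\asymp a_\tau\,\mathcal E(\zeta^0).\tag{5.2}$$

Up to factors $J^C$, the function $\mathcal E/|X_\tau|$ on $\mathcal R$ is proportional to
$$\exp\sum_j\epsilon_j\big(|{\rm Im}\,\zeta_j|-\tau_j\,{\rm Im}\,\zeta_j\big).\tag{5.3}$$
This is non-increasing along the segment from any $\zeta\in\mathcal R$ to $\zeta^\tau$. Let $K=\sup_{\mathcal R}|y|/\mathcal E$. Integrating (5.1) along that segment gives
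$$y_\tau(\zeta)=y_\tau(\zeta^\tau)\frac{X_\tau(\zeta)}{X_\tau(\zeta^\tau)}+O\big(J^C(N^{-\theta}K+N^{-D})\big)\mathcal E(\zeta).\tag{5.4}$$
The first term is $O(J^Ca\,\mathcal E(\zeta))$. The exponents of $J$ do not depend on $\delta$ or $D$. For $\delta$ small and $D$ large we conclude that $K=O(J^Ca)$. The error in (5.4) is then $o(a)\mathcal E(\zeta)$.

Now take $\zeta=\zeta^0$. If $\tau$ is not admissible, (5.3) decreases by at least a factor $e^{-2J}$ along the segment, so $y_\tau(\zeta^0)=o(a)\mathcal E(\zeta^0)$. If $\tau$ is admissible, (5.2) applies.

**Selection of the sector.** Let $\tau$ be admissible, and let its light components satisfy $\sum\epsilon_j\tau_j=2k$. Counting the light–light, light–heavy and heavy–heavy factors gives
$$a_\tau\asymp N^{(1-\theta)n_+n_-+\theta(n_++h')(n_-+h)}.\tag{5.5}$$
The exponent equals a constant minus
$$(1-\theta)k^2+\theta(k-\kappa)^2=(k-\theta\kappa)^2+\theta(1-\theta)\kappa^2 .$$
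Every $k\in\mathbb Z+N_f/2$ with $|k|\le N_f/2$ occurs. So $a_\tau\asymp a$ precisely for the sectors named in (A) or (B), and $a_\tau=o(a)$ otherwise.

**The limit.** Integrate (5.1) from $\zeta^0$ along paths of bounded length on which the variables stay separated. Gronwall's inequality gives
$$Z(\zeta)=\sum_\tau y_\tau(\zeta^0)\frac{X_\tau(\zeta)}{X_\tau(\zeta^0)}+o(a)\,\mathcal E(\zeta^0).\tag{5.6}$$
Pass to a subsequence along which all $y_\tau(\zeta^0)/(a\mathcal E(\zeta^0))$ converge. Cauchy's formula on circles of distinct radii extends the convergence across coinciding variables. In particular, we may set the heavy offsets to zero.

It follows that $Z_N/(a\mathcal E(\zeta^0))$ converges to $\sum c_\tau X_\tau$, now in the light variables alone. The sum is over the selected sectors, and every $c_\tau$ is non-zero by (5.2). The limit is symmetric in the quarks, and the $X_\tau$ are linearly independent. Hence $c_\tau$ depends only on $k$.

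Setting a quark variable equal to a ghost variable removes both from $Z_N$. It also removes both from $\mathcal Z_k$: terms in which their signs differ vanish, and in the other terms their factors cancel.

In case (B), take $N_v=0$ by this reduction. The symmetry $H\to-H$ and the even dimension of $H$ give $Z_N(-\zeta)=Z_N(\zeta)$. Since $X_\tau(-\zeta)=X_{-\tau}(\zeta)$, the two sectors have equal coefficients. In both cases the limit is therefore a non-zero multiple of $\mathcal Z$.

Choose $\zeta'\in\mathbb C^{N_f}$ with $\mathcal Z(\zeta')\ne0$, and put $c_N=Z_N(\zeta')/\mathcal Z(\zeta')$. Every subsequence has a further subsequence along which $Z_N/c_N\to\mathcal Z$. So the whole sequence converges. Moreover,
$$|c_N|\asymp a\exp\mathcal N\big(N_fI(0)+(h+h')I(m)\big).\tag{5.7}$$
Comparing (5.7) for $h'=-h$ and for $h=h'=0$, with the same $\eta_*$, and using (5.5), gives (1.4). This proves Theorem 1. ∎

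Equation (5.6) holds whenever the ghosts stay at distance at least $\log^{-2}N$ from the real axis. The convergence is therefore also uniform on bounded sets where this condition holds and the light ghosts are mutually separated.

## 6. Spectral Correlation Functions

Take $N_v=p$, with valence quarks at $\xi_l$ and ghosts at $w_l$. Then
$$S_N(w)=c_N^{-1}\,\mathbb E\Big[\mathcal W\prod_l{\rm Tr}(w_l-\mathcal NH)^{-1}\Big]=c_N^{-1}\,\partial_{\xi_1}\cdots\partial_{\xi_p}Z_N\big|_{\xi=w}.$$
Let $S(w)$ be the same derivative of $\mathcal Z$. By section 5 and Cauchy's formula, $S_N\to S$ uniformly for bounded, mutually separated $w_l$ with $|{\rm Im}\,w_l|\ge\log^{-2}N$. For distinct $w_l$, the function $S$ continues holomorphically to the real axis from either side in each variable.

A compactly supported Gevrey function has a smooth extension $\tilde f$, supported in any prescribed complex neighbourhood of its support, with
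$$|\bar\partial\tilde f(w)|\le Ce^{-c/|{\rm Im}\,w|};$$
see [20, §2]. Choose such extensions of the $f_l$ with disjoint supports, and use
$${\rm Tr}f(\mathcal NH)=-\frac1\pi\int\bar\partial\tilde f(w)\,{\rm Tr}(w-\mathcal NH)^{-1}\,d^2w .$$
By Lemma 4 and (5.7), $\mathbb E|\mathcal W|\le N^C|c_N|$. The region where some $|{\rm Im}\,w_l|<\log^{-2}N$ thus contributes $O(N^Ce^{-c\log^2N})$ after division by $c_N$.

We may therefore replace $S_N$ by $S$. By Stokes' theorem, $\mathcal Z(\zeta)\rho(u)$ is $(-2\pi i)^{-p}$ times the discontinuity of $S$ in all $p$ variables.

Apply the discontinuity formula (A.1) to $w_1,\dots,w_p$ in turn. Each step raises $n_+$ by one, and each pair of ghosts contributes a factor $-1$. The discontinuity of $\mathcal Z_k$ is therefore
$$(-1)^{p(n_++1)}\prod_{l,j}(u_l-\zeta_j)\prod_{l,l'}(u_l-\xi_{l'})\;\mathcal Z_k(\zeta,\xi,u).$$
At $\xi=u$, each $\partial_{\xi_l}$ must act on the factor $u_l-\xi_l$. This gives (1.5).

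Formula (1.6) follows by applying (A.2) to the lists $(x,u;y,u)$ and $(x;y)$ and dividing. The reflection property follows from $\mathcal Z_{-k}(\zeta)=\mathcal Z_k(-\zeta)$. This proves Theorem 2. ∎

**Example.** For one flavour and no heavy fields, $\mathcal Z=2\cos\zeta$ and
$$\rho(u)=\frac1\pi\Big(1-\frac{\cos u}{\cos\zeta}\,\frac{\sin(u-\zeta)}{u-\zeta}\Big).$$
Now add one heavy quark, $h=1$ and $h'=0$. For every $0<\theta<1$ this selects $k=\frac12$. Then $\mathcal Z=e^{-i\zeta}$, and the density is complex:
$$\rho(u)=\frac1\pi\Big(1-e^{i(\zeta-u)}\,\frac{\sin(u-\zeta)}{u-\zeta}\Big).$$

## Appendix A. Identities for the Finite Volume Partition Functions

**A.1 Differential equations.** We have $\partial_jX_\tau=-\epsilon_jb_jX_\tau$, where
$$b_j=i\tau_j+s_j,\qquad s_j=\sum_{\tau_l\ne\tau_j}\frac{\epsilon_l}{\zeta_j-\zeta_l}.$$
Hence
$$\frac{\mathcal H_jX_\tau}{X_\tau}=b_j^2+1-\epsilon_j\partial_jb_j-\sum_{l\ne j}\epsilon_l\frac{b_j-b_l}{\zeta_j-\zeta_l}.$$
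The first two terms equal $2i\tau_js_j+s_j^2$. The derivative and the summands with $\tau_l=\tau_j$ together give
$$\Sigma=\sum_{\tau_r=\tau_j,\ \tau_l\ne\tau_j}\frac{\epsilon_r\epsilon_l}{(\zeta_j-\zeta_l)(\zeta_r-\zeta_l)}.$$
The other summands give $-2i\tau_js_j-s_j^2-\Sigma$. So $\mathcal H_jX_\tau=0$.

The $X_\tau$ are linearly independent, since they are distinct exponentials times rational functions. The vectors $(\partial^SX_\tau)_S$ solve one first order system, so they are independent at every point with distinct coordinates.

Thus $\det(\partial^SX_\tau/X_\tau)$ is a rational function whose zeros and poles lie on the diagonals. It is a constant times a product of powers of the $\zeta_j-\zeta_l$, and hence homogeneous. Along rays to infinity the matrix tends to $\big(\prod_{j\in S}(-i\epsilon_j\tau_j)\big)$, a tensor product of invertible $2\times2$ matrices. The determinant is therefore a non-zero constant. The entries are polynomials in the $(\zeta_j-\zeta_l)^{-1}$, which proves the bounds used in section 5.

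**A.2 Discontinuity.** Single out a ghost $w$, and call the other variables $\zeta$. They satisfy $\sum\epsilon_j=N_f+1$. Write $\sum^\pm$ for the sum over their signs with $\sum\epsilon_j\tau_j=2k\pm1$, the signs of ghosts being prescribed. By (1.3),
$$\mathcal Z_k\big|_{w=u+i0}=e^{iu}\sum\nolimits^+X_\tau\prod_{\tau_j=-1}(u-\zeta_j)^{\epsilon_j},\qquad\mathcal Z_k\big|_{w=u-i0}=e^{-iu}\sum\nolimits^-X_\tau\prod_{\tau_j=1}(\zeta_j-u)^{\epsilon_j}.$$
With $u$ as a quark instead,
$$\mathcal Z_k(\zeta,u)=e^{iu}\sum\nolimits^+X_\tau\prod_{\tau_j=1}(\zeta_j-u)^{-\epsilon_j}+e^{-iu}\sum\nolimits^-X_\tau\prod_{\tau_j=-1}(u-\zeta_j)^{-\epsilon_j}.$$
The number $\sum_{\tau_j=1}\epsilon_j$ equals $n_++1$ in $\sum^+$ and $n_+$ in $\sum^-$. Comparing term by term,
$$\mathcal Z_k\big|_{w=u+i0}-\mathcal Z_k\big|_{w=u-i0}=(-1)^{n_++1}\prod_j(u-\zeta_j)^{\epsilon_j}\;\mathcal Z_k(\zeta,u).\tag{A.1}$$

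**A.3 Determinant form.** Let $k\ge0$ and $\Delta(x;y)=\prod_{a<b}(x_a-x_b)\prod_{a<b}(y_b-y_a)$. Then
$$\mathcal D(x;y)=(i/2)^{n_-}\,\Delta(x;y)\,\mathcal Z_k(x,y).\tag{A.2}$$
To see this, expand each sine column using
$$\frac{\sin t}t=\frac i2\sum_{s=\pm1}\frac{e^{-ist}}{st},$$
and collect the coefficient of each exponential. Since $\mathcal D/\Delta$ is symmetric in $x$ and in $y$, we may assume that the first $2k+r$ of the $x_a$ have sign $+$ and the first $r$ of the $y_b$ have sign $-$, the others having the opposite signs. The coefficient is then a block diagonal determinant.

Each block is evaluated by the Cauchy–Vandermonde identity
$$\det\Big[x_a^{d-1},\dots,1\,\Big|\,\frac1{x_a-y_b}\Big]=\frac{\Delta(x;y)}{\prod_{a,b}(x_a-y_b)}.$$
The first block has $d=2k$. The second has $d=0$ and entries $1/(y_b-x_a)$. After division by the full $\Delta(x;y)$, exactly the rational factor in (1.3) remains. This proves (A.2).
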